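\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{fact}[definition]{Fact}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\agree}{\mathfrak a}
\newcommand{\G}{\boldsymbol G}
\newcommand{\SIGMA}{\boldsymbol\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eul}{\mathrm e}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
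\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The threshold for bad local minima in the stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the signal strength at which the stochastic block model with a large number $q$ of communities and a large constant average degree stops trapping local Markov chains. Asymptotically it equals $(\frac32+\sqrt2)\,q/\log q$ times the Kesten--Stigum threshold. Between the two thresholds the posterior has, at every temperature, a local minimum of the free energy that is nearly uncorrelated with the ground truth and takes exponential time to escape, although efficient recovery is possible by other means. Above the new threshold, Glauber dynamics at a suitable temperature achieves weak recovery in polynomial time from every initial colouring. We also determine the range of temperatures that work. The results cover both the assortative and the disassortative model.
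\hfill{\em MSc: 05C80, 60J10, 62F15, 82B44}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The communities of the {\em stochastic block model} (`SBM') can be partially recovered in polynomial time as soon as the signal exceeds the Kesten--Stigum threshold. This was predicted by Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} and proved for any number of communities by Abbe and Sandon~\cite{AS}. The algorithms in question are tailored to the model. The all-purpose method of Bayesian inference is instead to run a local Markov chain on the posterior, possibly after changing its temperature. Whether this method can be trusted depends on the landscape of the posterior.

Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch~\cite{CKLS} found a sign of trouble. Subject to a numerically supported assumption, they showed that the posterior of the three-community model has modes that are uncorrelated with the ground truth, in a window that extends less than one per cent beyond the Kesten--Stigum threshold. Their result prompts several questions. How far beyond that threshold do bad minima persist? Are they protected by barriers that actually stop an algorithm? And can a good choice of the temperature remove them? We answer these questions for local minima when the number of communities is large. It turns out that bad local minima have a threshold of their own, which exceeds the Kesten--Stigum threshold by an unbounded factor.

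We parametrise the model by the number $q$ of communities, the average degree $d$, the signal-to-noise ratio $\snr>0$ and a sign. Let
\[
\din=d\pm(q-1)\sqrt{\snr\cdot d},\qquad \dout=d\mp\sqrt{\snr\cdot d},\qquad\mbox{so that}\qquad \snr=\frac{(\din-\dout)^2}{q^2d}.
\]
The upper signs give the assortative model and the lower signs the disassortative one. All statements apply to both. Draw the ground truth $\SIGMA^*\in[q]^n$ uniformly. Then obtain $\G^*$ by joining vertices $i\ne j$ independently, with probability $\din/n$ if $\SIGMA^*_i=\SIGMA^*_j$ and with probability $\dout/n$ otherwise. The Kesten--Stigum threshold is $\snr=1$. The {\em agreement} of a colouring $\sigma\in[q]^n$ is
\[
\agree(\sigma)=\frac1{q-1}\Big(\frac qn\max_{\pi\in\mathbb S_q}|\{i:\sigma_i=\pi(\SIGMA^*_i)\}|-1\Big),
\]
and {\em weak recovery} means finding $\sigma$ with $\agree(\sigma)=\Omega(1)$. For an inverse temperature $b\geq0$ we consider the tempered posterior
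\[
\mu_b(\sigma)\propto\pr[\SIGMA^*=\sigma\mid\G^*]^{\,b/\sqrt{q\cdot\snr}}.
\]
Thus $b=\sqrt{q\cdot\snr}$ gives the posterior itself, and $b\to\infty$ gives maximum a posteriori inference. One step of {\em Glauber dynamics} picks a uniformly random vertex and redraws its colour from $\mu_b$ given the other colours.

\subsection{Results}
We use a demanding notion of a bad local minimum, with a barrier of linear height and linear width.

\begin{definition}
An {\em $(\eta,\zeta)$-trap} of $\mu_b$ is a non-empty set $B\subseteq[q]^n$ such that $\agree(\sigma)\le\eta$ for all $\sigma\in B$ and
\[
\mu_b(\partial B)\le\exp(-\zeta(1+b)n)\,\mu_b(B).
\]
Here $\partial B$ is the set of $\sigma\in B$ within Hamming distance $\zeta n$ of a colouring outside $B$.
\end{definition}

Consider any Markov chain that preserves $\mu_b$ and recolours at most $\zeta n$ vertices per step. If it starts from $\mu_b(\,\cdot\mid B)$, then at any given time it is in $\partial B$ with probability at most $\mu_b(\partial B)/\mu_b(B)$. Hence it remains in $B$ for $\exp(\zeta n/2)$ steps with high probability (`w.h.p.'). For large $b$, a trap is also a well of linear depth of the negative log-posterior itself.

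\begin{theorem}\label{thm_trap}
For any $\eps>0$ there is $q_0$ such that for all $q\ge q_0$, $1\le\snr\le q$ and $\eta>0$ there exist $\zeta,d_0>0$ with the following property. If $d\geq d_0$, then w.h.p.\ $\mu_b$ has an $(\eta,\zeta)$-trap simultaneously for all $b\geq0$ such that
\begin{equation}\label{eq_range}
b\le(1-\eps)\sqrt{q/\snr}\qquad\mbox{or}\qquad b\ge(2-\sqrt2+\eps)\sqrt{\log q}.
\end{equation}
\end{theorem}

Both bounds in~\eqref{eq_range} are sharp.

\begin{theorem}\label{thm_rec}
For any $\eps>0$ there is $q_0$ such that for all $q\ge q_0$ and $\snr>0$ there exists $d_0$ with the following property. Suppose that $d\geq d_0$ and
\begin{equation}\label{eq_window}
(1+\eps)\sqrt{q/\snr}\le b\le(2-\sqrt2-\eps)\sqrt{\log q}.
\end{equation}
Then w.h.p.\ the following holds for every initial colouring and every $T\ge n^4$. The state $\sigma$ of Glauber dynamics for $\mu_b$ at a uniformly random time in $\{0,\ldots,T-1\}$ satisfies $\agree(\sigma)\geq1/q$ with probability $1-o(1)$.
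\end{theorem}

Since $(2-\sqrt2)^{-2}=\frac32+\sqrt2$, the window~\eqref{eq_window} opens at
\[
\snr^*(q)=\Big(\frac32+\sqrt2\Big)\frac q{\log q}.
\]

\begin{corollary}\label{cor_main}
Let $\eps,\eta>0$, $q\geq q_0(\eps)$ and $d\geq d_0(\eps,\eta,q,\snr)$.
\begin{enumerate}[(i)]
\item If $1\le\snr\le(1-\eps)\snr^*(q)$, then for some $\zeta>0$ w.h.p.\ $\mu_b$ has an $(\eta,\zeta)$-trap for every $b\geq0$.
\item If $\snr\geq(1+\eps)\snr^*(q)$, then there is $b$ such that w.h.p.\ Glauber dynamics for $\mu_b$ achieves weak recovery within $n^4$ steps from every initial colouring.
\end{enumerate}
\end{corollary}

For comparison, the information-theoretic threshold of the Gaussian analogue of the model lies at $\snr\sim4\log q/q$~\cite{BMVVX}. So Glauber dynamics with an arbitrary start misses the Kesten--Stigum threshold by a factor of the same order as that of the conjectured statistical-computational gap.

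We stress the scope of these statements. The degree is bounded as $n\to\infty$, but it is large in terms of $q$. The traps are local minima and need not be global ones. Finally, the threshold concerns arbitrary initialisations. We do not determine the fate of a uniformly random start, or of an annealing schedule, below $\snr^*(q)$.

\subsection{Further related work}
Early experiments suggested that Monte Carlo methods reach the Kesten--Stigum threshold~\cite{DKMZ,KZ}. Angelini and Ricci-Tersenghi~\cite{ART} disputed this on the basis of simulations and cavity computations for planted 5-colouring. They conjectured that simulated annealing succeeds only once the temperature at which the paramagnet loses stability exceeds the dynamical glass temperature. Our theorems establish a picture of this kind, with two crossing lines. Our second line is a different one: it marks the melting of the {\em deepest} glassy states, because these govern the worst case.

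The closest rigorous result is due to Liu, Mohanty, Raghavendra, Rajaraman and Wu~\cite{LMRRW}. They introduced locally stationary distributions and proved that for two communities Glauber dynamics at a high temperature achieves weak recovery from any start once $\snr$ exceeds a large constant. Rajaraman and Wu~\cite{RW} refined this analysis for the spiked Wigner model. Both works rely on rapid mixing of the spin glass that remains when the signal is removed. We use local stationarity too, but need no mixing estimate. Problem~1.22 of~\cite{LMRRW} asks whether (annealed) Glauber dynamics is computationally optimal for the SBM with more communities. Corollary~\ref{cor_main} gives a negative answer for a fixed temperature and an arbitrary start, which is the setting of their positive result.

Bhamidi et al.~\cite{Bhamidi} proved an overlap gap property for modularity on the SBM and deduced slow mixing at sufficiently low temperatures. Free energy wells have been used to exhibit the limits of local dynamics in tensor PCA and sparse PCA~\cite{BGJ,BWZ}. In spin glasses, atypical states are known to cause slow mixing~\cite{BJ,KW,Sellke}. Further ideas that we borrow are credited where they are used.

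\section{Proof strategy}

\noindent
We may assume that $\eps\le1/4$. Throughout we write
\[
L=\log q,\qquad m=n/q,\qquad\kappa=1-1/q,\qquad\gamma=\sqrt{\snr/q}.
\]
We choose $q$ large in terms of $\eps$, then $d$ large, and finally let $n\to\infty$. The symbols $O(\cdot),o(\cdot)$ refer to $n\to\infty$. A term $o_d(1)$ becomes arbitrarily small when $d$ and then $n$ are large, and a term $o_q(1)$ when $q$, $d$ and $n$ are large in this order. The letter $C$ denotes absolute constants and $C_q$ constants that depend on $q$ only. We write $|\cdot|$ for the Euclidean and the Frobenius norm.

\subsection{Signal and noise}
Condition on a ground truth whose communities have sizes $m+O(\sqrt n\log n)$, and let $s(i)=\SIGMA^*_i$. For a colouring $\sigma$ let $n_c$ be the number of vertices of colour $c$, and let $n_{sc}$ be the number of those in community $s$. By Bayes' formula, $\mu_b(\sigma)\propto\exp(bH(\sigma))$, where
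\[
H(\sigma)=\sum_{i<j}g_{ij}\one\{\sigma_i=\sigma_j\},\qquad
g_{ij}=\frac1{\sqrt{q\cdot\snr}}\begin{cases}\log(\din/\dout)&\mbox{if $ij$ is an edge},\\ \log((n-\din)/(n-\dout))&\mbox{otherwise.}\end{cases}
\]
Let $\tilde g_{ij}=g_{ij}-\ex g_{ij}$ and $g_{ii}=\tilde g_{ii}=0$. A Taylor expansion in $\din/\dout-1$ gives, for $i\neq j$,
\begin{equation}\label{eq_g}
\ex g_{ij}=\frac{\gamma q^2}n\Big(\one\{s(i)=s(j)\}-\frac12+o_d(1)\Big),\qquad\Var g_{ij}=\frac{1+o_d(1)}m,\qquad|g_{ij}|,|\tilde g_{ij}|\le2\sqrt{q/d}.
\end{equation}
Moreover, $\sum_{i,j}|g_{ij}|=O(n)$ w.h.p. For fixed coefficients $|a_{ij}|\le2$ and $0\le u\le2Ln$, Bernstein's inequality yields
\begin{equation}\label{eq_bern}
\pr\Big[\sum_{i<j}a_{ij}\tilde g_{ij}>\Big(\frac{2u}m\sum_{i<j}a_{ij}^2\Big)^{1/2}+o_d(1)n\Big]\le\eul^{-u}.
\end{equation}
Given the other colours, vertex $i$ takes colour $c$ with probability $p_i(c)\propto\exp(bh_i(c))$, where
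\begin{equation}\label{eq_field}
h_i(c)=\sum_{j:\sigma_j=c}g_{ij}=z_i(c)+\bar h_{s(i)}(c)+o_d(1),\qquad z_i(c)=\sum_{j:\sigma_j=c}\tilde g_{ij},\qquad\bar h_s(c)=\frac{\gamma q}m\Big(n_{sc}-\frac{n_c}2\Big).
\end{equation}

The following heuristic explains the two lines. If all vertices move freely, then a small correlation with $\SIGMA^*$ is amplified by a factor $b\gamma$. So we need $b\gamma>1$. On the other hand, the noise alone produces colourings in which a typical vertex feels a field $2\sqrt L$ towards its own colour. The other colours have roughly standard normal fields, and thus a total weight of $q\exp(b^2/2)$. Such a colouring stays frozen if $2b\sqrt L>L+b^2/2$, which first happens at $b=(2-\sqrt2)\sqrt L$.

\subsection{The Gaussian landscape}\label{sec_gauss}
We construct the traps in a Gaussian model and transfer them to $\G^*$ in Section~\ref{sec_main}. In the Gaussian model we assume that $1\le\snr\le q$, that $q^2$ divides $n$ and that all communities have size $m$. Let $W$ be a symmetric matrix with independent centred Gaussian entries, of variance $1/m$ off the diagonal and $2/m$ on it. Set
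\[
X(\sigma)=\sum_cX_c(\sigma),\qquad X_c(\sigma)=\tfrac12\scal{v_c}{Wv_c},\qquad v_c=(\one\{\sigma_i=c\}-1/q)_{i\in[n]}.
\]
Up to a term that does not depend on $\sigma$, we have $X(\sigma)=\sum_{i<j}W_{ij}\one\{\sigma_i=\sigma_j\}$. Define $x=x(\sigma)$ and $y=y(\sigma)$ by
\[
n_c=m(1+y_c),\qquad n_{sc}=\frac n{q^2}(1+y_c+x_{sc}),\qquad\mbox{and let}\qquad\bar x=|x|/q,\quad\bar y=|y|/\sqrt q.
\]
The entries of $y$, as well as the rows and columns of $x$, sum to zero, and $\agree(\sigma)\le\bar x$. By~\eqref{eq_g}, up to an additive constant and a uniform error $o_d(1)n$, the mean of $H(\sigma)$ equals
\[
S(\sigma)=\frac{\gamma n}2\big(\bar x^2-(q/2-1)\bar y^2\big).
\]
Accordingly, let $Z_b(\cA)=\sum_{\sigma\in\cA}\exp(b(X(\sigma)+S(\sigma)))$. The overlap matrix $R(\sigma,\sigma')$ has entries $|\sigma^{-1}(c)\cap\sigma'^{-1}(c')|/m$. From $\Cov(\scal u{Wu},\scal v{Wv})=2\scal uv^2/m$ we obtain
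\begin{align}
\Var X(\sigma)&=\tfrac n2\big(\kappa+(1-2/q)\bar y^2\big),\label{eq_var}\\
\ex(X(\sigma)-X(\sigma'))^2&=\tfrac m2\big(|R(\sigma,\sigma)|^2+|R(\sigma',\sigma')|^2-2|R(\sigma,\sigma')|^2\big).\label{eq_inc}
\end{align}
Let $\cT$ be the set of colourings with $x=0$ and $y=0$, so that $|\cT|=q^n\eul^{-o(n)}$. Put
\[
b_0=(2-\eps/4)\sqrt L,\qquad b_1=(2-\sqrt2+\eps)\sqrt L.
\]
The first step shows that the annealed bound is attained on $\cT$.

\begin{proposition}\label{prop_second}
For each $0\le b\le b_0$ we have $\log Z_b(\cT)\geq n(L+\kappa b^2/4)-o(n)$ w.h.p.
\end{proposition}

The proof, in Section~\ref{sec_second}, is a truncated second moment computation akin to the one in~\cite{BMVVX}.

The cold traps will be neighbourhoods of colourings $\tau\in\cT$. With $J$ the all-ones matrix, let $N^\delta=(1-\delta)\mathrm{id}+\delta J/q$. Given $\tau$, define $\delta=\delta(\sigma)$ by requiring that $\sigma$ has Hamming distance $\kappa\delta n$ from $\tau$. Further, let
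\[
E=R(\tau,\sigma)-N^\delta,\qquad\Delta^2=\frac1q\sum_aE_{aa}^2+\sum_{a\ne c}E_{ac}^2+\bar x^2.
\]
Both the diagonal and the off-diagonal entries of $E$ sum to zero. Since $y_c=\sum_aE_{ac}$, we have $\bar y^2\le2\Delta^2$. With $\delta_0=L^{-6}$ and a small $r>0$ define
\begin{align*}
B_\tau&=\{\sigma:\delta\le\delta_0,\ \Delta\le r\},&B'_\tau&=\{\sigma\in B_\tau:\delta\geq\delta_0/2\mbox{ or }\Delta\geq r/2\},\\
B_\circ&=\{\sigma:\bar x^2+\bar y^2\le r^2\},&B'_\circ&=\{\sigma\in B_\circ:\bar x^2+\bar y^2\geq r^2/4\}.
\end{align*}
Let $\pr_\tau$ be the law of $W$ reweighted by $\exp(b_0X(\tau))$. Under $\pr_\tau$ the colouring $\tau$ is a deep state of the noise.

\begin{proposition}\label{prop_well}
For every sufficiently small $r>0$ there is $\zeta=\zeta(\eps,q,r)>0$ such that for each $b\geq b_1$ and $\tau\in\cT$,
\[
\ex_\tau\log\big(Z_b(B_\tau)/Z_b(B_\tau')\big)\geq\zeta bn-o(n).
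\]
\end{proposition}

The difficulty is that the barrier in the direction of $\SIGMA^*$ is much smaller than our uncertainty about $\log Z_b(B_\tau)$. In Section~\ref{sec_well} we therefore compare the two free energies without computing either of them, by symmetrising over all permutations of the colours. Now let
\[
\Psi_b=\max_{\tau\in\cT\cup\{\circ\}}\log\big(Z_b(B_\tau)/Z_b(B'_\tau)\big).
\]

\begin{corollary}\label{cor_gauss}
For every sufficiently small $r>0$ there is $\zeta>0$ such that for each $b$ that satisfies~\eqref{eq_range} we have $\Psi_b\geq\zeta(1+b)n$ w.h.p.
\end{corollary}
\begin{proof}
Suppose first that $b<b_1$. Then $b\gamma\le1-\eps$ and $b/q\le\gamma$. The number of $\sigma\in B_\circ$ with given $(x,y)$ is at most $\exp(n(L-\bar x^2/2-\bar y^2/2+C_qr^3))$. By~\eqref{eq_var}, $n^{-1}$ times the logarithm of their expected total weight is at most
\[
L+\frac{\kappa b^2}4-\frac{1-b\gamma}2\,\bar x^2-\frac{1+b(q/2-1)(\gamma-b/q)}2\,\bar y^2+C_qr^3 .
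\]
For small $r$ this is at most $L+\kappa b^2/4-\eps r^2/16$ on $B'_\circ$. There are polynomially many values of $(x,y)$, and $\cT\subseteq B_\circ$. So Markov's inequality and Proposition~\ref{prop_second} give the claim.

For $b\geq b_1$ we use the planting trick of~\cite{AC}. Call $\tau\in\cT$ {\em shallow} if $\log(Z_b(B_\tau)/Z_b(B'_\tau))<\zeta bn/2$, with $\zeta$ from Proposition~\ref{prop_well}. The reweighting only shifts the mean of $W$. Hence Gaussian concentration gives $\pr_\tau[\tau\mbox{ is shallow}]\le\eul^{-\Omega(n)}$, uniformly in $\tau$ by symmetry. Consequently,
\[
\ex\sum_{\tau\in\cT}\eul^{b_0X(\tau)}\one\{\tau\mbox{ is shallow}\}\le\exp\big(n(L+\kappa b_0^2/4)-\Omega(n)\big).
\]
By Markov's inequality and Proposition~\ref{prop_second}, w.h.p.\ some $\tau\in\cT$ is not shallow.
\end{proof}

\subsection{Local stationarity}
We return to $\G^*$ and assume~\eqref{eq_window}. Let $P_i$ be the kernel that redraws $\sigma_i$ from $\mu_b$ given all other colours, and let $P_{ij}$ redraw $\sigma_i,\sigma_j$ jointly. The following is a version of the basic observation of~\cite{LMRRW}.

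\begin{fact}\label{fact_lsd}
W.h.p., for any initial colouring and any $T\geq n^4$, the law $\nu$ of Glauber dynamics at a uniformly random time in $\{0,\ldots,T-1\}$ satisfies
\begin{equation}\label{eq_lsd}
\sum_i\|\nu-\nu P_i\|_\TV=O(n^{-1/2}),\qquad\sum_{i\ne j}\|\nu-\nu P_{ij}\|_\TV=o(n).
\end{equation}
\end{fact}
\begin{proof}
Let $\nu_t$ be the law at time $t$. We have $\KL(\nu_t\|\mu_b)=\KL(\nu_t\|\nu_tP_i)+\KL(\nu_tP_i\|\mu_b)$. So by convexity, $n^{-1}\sum_i\KL(\nu_t\|\nu_tP_i)\le\KL(\nu_t\|\mu_b)-\KL(\nu_{t+1}\|\mu_b)$. Since $\KL(\nu_0\|\mu_b)=O(n)$, averaging over $t$ and applying Pinsker's inequality gives the first bound. Next, $\|\nu-\nu(P_iP_j)^k\|_\TV\le k(\|\nu-\nu P_i\|_\TV+\|\nu-\nu P_j\|_\TV)$. Because $b|g_{ij}|\le1$, the two-vertex chain $P_iP_j$ satisfies a Doeblin condition with an absolute constant. Thus $(P_iP_j)^k$ is within $n^{-2}$ of $P_{ij}$ for some $k=O(\log n)$, and the second bound follows.
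\end{proof}

\subsection{A second-order condition}
At a local minimum of a smooth function the Hessian is positive semidefinite. We derive an analogue for locally stationary distributions. For a probability vector $p$ on $[q]$ define
\begin{equation}\label{eq_U}
w(c)=\frac{p(c)}{1+L^2p(c)},\qquad U(p)=\|w\|_1\diag(w)-ww^{\mathsf T}.
\end{equation}
This is a version of the covariance matrix of $p$ that discounts the very likely colours. It is positive semidefinite, its rows sum to zero, and $|U(p)|\le|w|\le1/L$. Let $w_i,U_i$ correspond to $p_i$, and define the {\em mobility} of $\sigma$ as
\[
\chi(\sigma)=\frac1n\sum_i\tr U_i\geq\frac1n\sum_i\|w_i\|_1^2-L^{-2}.
\]
Fix a smooth $[0,1]$-valued function $\Gamma$ of the matrix $(n_{sc}/n)$ that equals $1$ where $\agree\le1/q$ and $0$ where $\agree\geq2/q$.

\begin{proposition}\label{prop_bochner}
W.h.p.\ every $\nu$ that satisfies~\eqref{eq_lsd} obeys $\ex_\nu\big[\Gamma\cdot(b\gamma\chi^2-1-C/L)\big]\le o(1)$.
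\end{proposition}

The proof is in Section~\ref{sec_bochner}. It rests on a discrete Bochner-type identity. Such identities are commonly used to prove spectral gaps~\cite{BCDP}, whereas we use one to detect an unstable direction.

\subsection{Melting}
Proposition~\ref{prop_bochner} says that the dynamics can only linger where the mobility is below roughly $(b\gamma)^{-1/2}$. It remains to show that on uninformative colourings almost all vertices are mobile.

\begin{proposition}\label{prop_melt}
W.h.p.\ the following holds. If $\nu$ is supported on $\{\agree\le2/q\}$ and $\sum_i\|\nu-\nu P_i\|_\TV=o(n)$, then for large $n$ we have $\ex_\nu[n^{-1}\sum_i\|w_i\|_1]\geq1-\eps/9$.
\end{proposition}

To reach the constant $2-\sqrt2$ we must also exclude partly frozen states, in which mobile vertices help to hold the frozen ones in place. This is done in Section~\ref{sec_melt}. The main results then follow in Section~\ref{sec_main}.

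\section{Proof of Proposition~\ref{prop_second}}\label{sec_second}

\noindent
For a probability vector $p$ on $[q]$ let $\rho(p)=\sum_c(p_c-1/q)^2$ and $D(p)=\sum_cp_c\log(qp_c)$.

\begin{lemma}\label{lem_row}
For large $q$ and all $p$ we have $D(p)\geq(1-\eps/8)\,L\cdot2\rho(p)/(1+\rho(p))$.
\end{lemma}
\begin{proof}
Write $D(p)=\sum_c\phi(p_c)$ with $\phi(t)=t\log(qt)-t+1/q$. Since $\phi''(t)=1/t$, we have $\phi(t)\geq2L(t-1/q)^2$ for $t\le1/(4L)$. For larger $t$ we have $\phi(t)\geq(1-\eps/8)Lt$. Split $\rho=\rho'+\rho''$ into the contributions of the small and the large entries. The large entries sum to at least $\sqrt{\rho''}\geq2\rho''/(1+\rho'')$. Finally, $2\rho'+2\rho''/(1+\rho'')\geq2\rho/(1+\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_second}]
Let $Y$ count the $\tau\in\cT$ with $X_c(\tau)\geq b\kappa m/2$ for all $c$. For $\tau,\tau'\in\cT$ with overlap $R$,
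\[
\Cov(X_c(\tau),X_{c'}(\tau'))=\tfrac m2(R_{cc'}-1/q)^2.
\]
In particular, reweighting by $\exp(bX(\tau))$ gives each $X_c(\tau)$ mean $b\kappa m/2$. Under the reweighted law all $X_c(\tau)$ exceed their means by between $0$ and $\sqrt n$ with probability $\Omega(1)$. Undoing the change of measure, we get $\ex Y\geq\exp(n(L-\kappa b^2/4)-o(n))$.

The covariance matrix of the $2q$ variables $X_c(\tau),X_c(\tau')$ has non-negative entries. Its row sums are $m(\kappa+\rho(p))/2$, where $p$ ranges over the $q$ rows and the $q$ columns of $R$. So it is bounded in the semidefinite order by the diagonal matrix of these sums. By the Chernoff bound, the probability that both $\tau,\tau'$ count towards $Y$ is at most
\[
\exp\Big(-\frac{b^2m}4\sum_p\frac{\kappa^2}{\kappa+\rho(p)}\Big)\le\exp\Big(-\frac{\kappa b^2n}2+\frac{b^2m}4\sum_p\frac{\rho(p)}{1+\rho(p)}\Big).
\]
At most $q^{2n}\exp(-\frac m2\sum_pD(p))$ pairs have overlap $R$. As $b^2\le4(1-\eps/8)L$, Lemma~\ref{lem_row} gives $\ex Y^2\le\eul^{o(n)}(\ex Y)^2$. Since $Z_b(\cT)\geq Y\exp(\kappa b^2n/2)$, the Paley--Zygmund inequality shows that the asserted bound holds with probability $\eul^{-o(n)}$. Gaussian concentration of $\log Z_b(\cT)$ boosts this probability to $1-o(1)$.
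\end{proof}

\section{Proof of Proposition~\ref{prop_well}}\label{sec_well}

\noindent
Fix $\tau\in\cT$ and $b\geq b_1$. Passing to $\pr_\tau$ adds $b_0\Cov(X(\sigma),X(\tau))=\frac12b_0m(|R(\tau,\sigma)|^2-1-\bar y^2)$ to $X(\sigma)$. Moreover, $|R(\tau,\sigma)|^2=1+(q-1)(1-\delta)^2+|E|^2$ and $\gamma\le1$. So under $\pr_\tau$ the Hamiltonian has the law of $X+M$, where $X$ is the original centred process and $M$ is deterministic with
\begin{equation}\label{eq_M}
\frac{M(\sigma)}n\le\frac{\kappa b_0(1-\delta)^2}2+\sqrt L\,\Delta^2,\qquad\frac{M(\sigma)}n\geq\frac{\kappa b_0(1-\delta)^2}2\quad\mbox{if }E=0.
\end{equation}
Let $\Omega_n(\delta)=\{\sigma:R(\tau,\sigma)=N^\delta\}$. We only consider values of $\delta$ for which this set is non-empty. Define
\[
\Phi_n(\cA)=\frac1{bn}\ex\log\sum_{\sigma\in\cA}\eul^{bX(\sigma)},\qquad f_n(\delta)=\Phi_n(\Omega_n(\delta))+\frac{\kappa b_0(1-\delta)^2}2,\qquad f_n^*=\max_{\delta\le\delta_0}f_n(\delta).
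\]
We use the following form of the Sudakov--Fernique inequality; see the interpolation in~\cite{Chatterjee}.

\begin{fact}\label{fact_SF}
Let $(X_k),(Y_k)$ be centred Gaussian vectors with $\ex(X_k-X_l)^2\le\ex(Y_k-Y_l)^2$ for all $k,l$. Then $\ex\log\sum_k\eul^{X_k}\le\ex\log\sum_k\eul^{Y_k}$.
\end{fact}

We begin with the barrier in the direction of $\delta$.

\begin{lemma}\label{lem_radial}
For $\delta_0/2\le\delta\le\delta_0$ we have $f_n(\delta)\le f_n(0)-\eps\delta\sqrt L/2$.
\end{lemma}
\begin{proof}
Let $z_i(c)$ be independent standard Gaussians. For $\sigma,\sigma'\in\Omega_n(\delta)$ and $D=\mathrm{id}-R(\sigma,\sigma')$, the increment~\eqref{eq_inc} equals $m(2\tr D-|D|^2)$. This is at most twice the Hamming distance. So Fact~\ref{fact_SF} allows us to replace $X(\sigma)$ by $\sum_{i:\sigma_i\neq\tau_i}(z_i(\sigma_i)-z_i(\tau_i))$. The resulting bound decreases in $b$, so we may take $b=b_1$.

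The sum has $k=\kappa\delta n$ terms, and $\log\binom nk\le Ck\log L$. The expected maximum of $-\sum_iz_i(\tau_i)$ over all sets of $k$ vertices is therefore at most $Ck\sqrt{\log L}$. Applying Jensen's inequality to the remaining terms gives
\[
\Phi_n(\Omega_n(\delta))\le\kappa\delta\Big(\frac L{b_1}+\frac{b_1}2+o_q(1)\sqrt L\Big)\le\kappa\delta\big(2-0.9\eps+o_q(1)\big)\sqrt L.
\]
Here we used that $1/t+t/2$ equals $2$ at $t=2-\sqrt2$ and has slope below $-0.9$ up to $t=2-\sqrt2+1/4$. Since $f_n(\delta)-f_n(0)=\Phi_n(\Omega_n(\delta))-\kappa\delta b_0(1-\delta/2)$, the assertion follows.
\end{proof}

The next lemma is the main step. It shows that breaking the colour symmetry is costly, at any temperature.

\begin{lemma}\label{lem_sym}
\begin{enumerate}[(i)]
\item For all integers $k\geq1$ we have $f_n(\delta)\le f_{kn}(\delta)$.
\item There is $r_0=r_0(q)>0$ such that the following holds with $k=q!$. Let $\cA\ne\emptyset$ be the set of all $\sigma$ with given values of $R(\tau,\sigma)$ and $x(\sigma)$, and suppose that $\delta\le\delta_0$ and $\Delta\le r_0$ on $\cA$. Then, uniformly in $\cA$,
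\[
\Phi_n(\cA)\le\Phi_{kn}(\Omega_{kn}(\delta))-2\sqrt L\,\Delta^2+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (ii) and obtain (i) on the way.

{\em Step 1: merging permuted copies.} Consider the vertex set $[n]\times\mathbb S_q$ with the reference colouring $\hat\tau(i,\pi)=\pi(\tau_i)$, and let $\hat m=km$. Identify a tuple $(\sigma^\pi)_\pi\in\cA^{k}$ with the colouring $(i,\pi)\mapsto\pi(\sigma^\pi_i)$. Its overlap with $\hat\tau$ is the average of the conjugates of $N^\delta+E$, which is $N^\delta$. So $\cA^k$ becomes a subset of $\hat\Omega=\Omega_{kn}(\delta)$, defined relative to $\hat\tau$.

Give the vertex $j=(i,\pi)$ the {\em mark} $(s,\pi)$ with $s=s(i)$. If its reference colour is $a$, define
\[
y_j(c)=y_{\pi^{-1}c},\qquad\varphi_j(c)=3\sqrt L\,\big(q^{\one\{a\ne c\}}E_{\pi^{-1}a,\pi^{-1}c}+x_{s,\pi^{-1}c}\big).
\]
The zero-sum properties of $E$ and $x$ imply that
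\begin{equation}\label{eq_lagr}
\sum_j\varphi_j(\sigma_j)=3\sqrt L\,\Delta^2kn\qquad\mbox{for all }\sigma\in\cA^k.
\end{equation}
For $\sigma\in\hat\Omega$ let $\sigma_c^\perp=(\one\{\sigma_j=c\}-N^\delta_{\hat\tau_jc})_j$ and $Y(\sigma)=\frac12\sum_c\scal{\sigma^\perp_c}{\hat W\sigma_c^\perp}$, where $\hat W$ is the analogue of $W$ on $kn$ vertices. With $v=(1-\delta)^2$ and independent standard Gaussians $z_j(c)$, put
\[
\hat X(\sigma)=Y(\sigma)+\sum_j\sqrt{v+y_j(\sigma_j)}\,z_j(\sigma_j).
\]
We have $\Cov(Y(\sigma),Y(\sigma'))=\frac{\hat m}2|R(\sigma,\sigma')-(N^\delta)^2|^2$ and $(N^\delta)^2=v\,\mathrm{id}+(1-v)J/q$. Hence, with $D=\mathrm{id}-R(\sigma,\sigma')$,
\begin{equation}\label{eq_Y}
\ex(Y(\sigma)-Y(\sigma'))^2=\hat m\big(2(1-v)\tr D-|D|^2\big).
\end{equation}
Now let $\sigma,\sigma'\in\cA^k$. Let $C^\pi=\diag(1+y_{\pi^{-1}c})_c$, and let $C^\pi-D^\pi$ be the overlap of $\sigma,\sigma'$ on copy $\pi$. Then $D$ is the average of the $D^\pi$. In copy $\pi$ exactly $mD^\pi_{cc}$ vertices have colour $c$ under $\sigma$ but not under $\sigma'$, and vice versa. Together with~\eqref{eq_Y} and convexity this gives
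\[
\ex(\hat X(\sigma)-\hat X(\sigma'))^2=2m\sum_\pi\scal{C^\pi}{D^\pi}-\hat m|D|^2\geq\sum_\pi m\big(2\scal{C^\pi}{D^\pi}-|D^\pi|^2\big).
\]
By~\eqref{eq_inc}, the right side is the increment of a sum of $k$ independent copies of $X$. This comparison follows the idea of Guerra and Toninelli~\cite{GT}; the vertex-dependent variances absorb the unequal class sizes. Fact~\ref{fact_SF} and~\eqref{eq_lagr} yield
\begin{equation}\label{eq_merged}
\Phi_n(\cA)+3\sqrt L\,\Delta^2\le\frac1{bkn}\ex\log\sum_{\sigma\in\hat\Omega}\exp\Big(b\hat X(\sigma)+b\sum_j\varphi_j(\sigma_j)\Big).
\end{equation}
To {\em erase} the mark of $j$ means to set $y_j=\varphi_j=0$. Once all marks are erased, \eqref{eq_inc} and~\eqref{eq_Y} show that $\hat X$ has the same increments on $\hat\Omega$ as the process $X$ on $kn$ vertices. The right side of~\eqref{eq_merged} then equals $\Phi_{kn}(\hat\Omega)$. The same argument with any number of unpermuted and unmarked copies of $\Omega_n(\delta)$ proves (i).

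{\em Step 2: randomising the marks.} In each colour class of $\hat\tau$ all marks are equally frequent. The right side of~\eqref{eq_merged} depends only on these frequencies, and changing one mark changes it by at most $C_q/n$. At the price of an error $o(1)$ we may thus assume that the marks are independent and uniform. For a uniform mark and each $c$, both $y_j(c)$ and $\varphi_j(c)$ have mean zero and second moment at most $CL\Delta^2$.

{\em Step 3: erasing the marks.} We erase the marks one at a time. Consider a vertex $j$ of reference colour $a$, and condition on everything except its mark and $z=z_j$. As a function of the field $u\in\mathbb R^q$ at $j$, the logarithm in~\eqref{eq_merged} divided by $b$ has the form $\Lambda(u)=b^{-1}\log\sum_c\omega_c\eul^{bu_c}$ with $\omega_c\geq0$. Let
\[
\psi(t)=\ex_z\Lambda(u(t)),\qquad u_c(t)=\sqrt{v+ty_j(c)}\,z_c+t\varphi_j(c)\qquad(0\le t\le1).
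\]
For small $r_0$ all variances $v+ty_j(c)$ lie in $[1/2,2]$. As $|\Lambda(u)-\Lambda(0)|\le\|u\|_\infty$, differentiating the Gaussian density gives $|\psi'''|\le C_q\Delta^3$, whatever $b$ and $\omega$ are. The derivative $\psi'(0)$ is linear in $(y_j,\varphi_j)$, so its average over the mark vanishes. Writing $p=\nabla\Lambda(\sqrt vz)$ and $\Lambda_{cc}=\partial_c^2\Lambda(\sqrt vz)$, we have
\[
\psi''(0)=\ex_z\scal{u'(0)}{\nabla^2\Lambda\,u'(0)}-\sum_c\frac{y_j(c)^2}{4v^{3/2}}\ex_z[p_cz_c]\le2\sum_c\ex_z\big[\Lambda_{cc}\,u_c'(0)^2\big].
\]
Indeed, $p_c$ increases with $z_c$, and $\nabla^2\Lambda=b(\diag p-pp^{\mathsf T})$ is diagonally dominant. So the average of $\psi''(0)$ over the mark is at most $CL\Delta^2\sum_c\ex_z[\Lambda_{cc}(1+z_c^2)]$. Let $\theta(t)=t^3-t$. Gaussian integration by parts, $\ex\theta(z_a)=0$ and the bound $\ex\max_c\theta(z_c)^2\le CL^3$ give
\[
\sqrt v\sum_c\ex_z[\Lambda_{cc}(1+z_c^2)]=\sum_c\ex_z[p_c\theta(z_c)]=\sum_{c\ne a}\ex_z[p_c(\theta(z_c)-\theta(z_a))]\le CL^{3/2}\sqrt{\ex_z[1-p_a]}.
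\]
Here $1-p_a$ is the Gibbs probability that $\sigma_j\ne a$ just after the mark of $j$ has been erased. Suppose that $j$ is the $l$-th vertex of reference colour $a$ to lose its mark. These $l$ vertices are exchangeable, and every $\sigma\in\hat\Omega$ recolours at most $\delta\hat m$ vertices of reference colour $a$. So the unconditional mean of $1-p_a$ is at most $\delta\hat m/l$. Since $\sum_{l\le\hat m}\sqrt{\delta\hat m/l}\le2\hat m\sqrt\delta$, erasing all marks decreases the right side of~\eqref{eq_merged} by at most
\[
CL^{5/2}\sqrt{\delta_0}\,\Delta^2+C_q\Delta^3\le\sqrt L\,\Delta^2,
\]
provided that $r_0$ is small. This proves (ii).
\end{proof}

\begin{corollary}\label{cor_limit}
The limit $f^*=\lim f_n^*$ along multiples of $q^2$ exists.
\end{corollary}
\begin{proof}
The sequence is bounded because $\ex\max_\sigma|X(\sigma)|=O(n)$. Fix $n$ and $\delta\le\delta_0$, and let $kn\le n'<(k+1)n$ with $k\to\infty$. Extending the colourings in $\Omega_{kn}(\delta)$ by the reference colours embeds this set into $\Omega_{n'}(\delta kn/n')$. The increments of $X$ on the image are at least $kn/n'$ times the original ones. So Fact~\ref{fact_SF} and Lemma~\ref{lem_sym}(i) give $f^*_{n'}\geq f_{kn}(\delta)-o(1)\geq f_n(\delta)-o(1)$. Thus $\liminf f^*_{n'}\geq\sup_nf_n^*$.
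\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_well}]
Let $r\le r_0$ and $\zeta=\min\{\eps\delta_0,r^2\}/4$. Split $B'_\tau$ into polynomially many sets $\cA$ as in Lemma~\ref{lem_sym}(ii). By~\eqref{eq_M}, Lemmas~\ref{lem_radial} and~\ref{lem_sym} and Corollary~\ref{cor_limit}, each of them satisfies
\[
(bn)^{-1}\ex_\tau\log Z_b(\cA)\le f_{q!n}(\delta)-\sqrt L\,\Delta^2+o(1)\le f^*-\zeta+o(1).
\]
By Gaussian concentration the final bound extends to their union $B'_\tau$.

Conversely, choose $\delta\le\delta_0$ with $f_n(\delta)=f_n^*$. The vertex permutations that preserve $\tau$ act transitively on $\Omega_n(\delta)$ and preserve the law of $X$. So a sample from $\Omega_n(\delta)$ with weights $\eul^{bX}$ is uniformly distributed once we average over $W$. As $\tau\in\cT$, this sample has $\bar x=o(1)$ w.h.p., and then it lies in $B_\tau$. Hence w.h.p.\ $B_\tau$ carries at least half of the total weight. Concentration and~\eqref{eq_M} now give $(bn)^{-1}\ex_\tau\log Z_b(B_\tau)\geq f^*-o(1)$.
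\end{proof}

\section{Proof of Proposition~\ref{prop_bochner}}\label{sec_bochner}

\noindent
Let $e_1,\ldots,e_q$ be the unit vectors of $\mathbb R^q$ and define
\[
\xi_i=\frac{U_ie_{\sigma_i}}{p_i(\sigma_i)}=\frac{\|w_i\|_1e_{\sigma_i}-w_i}{1+L^2p_i(\sigma_i)}.
\]
Then $P_i\xi_i=0$ and $|\xi_i|^2\le1+L^{-2}$.

\begin{lemma}\label{lem_two}
For all $i\ne j$ and all $\sigma$ we have $\big|P_{ij}\scal{\xi_i}{\xi_j}+bg_{ij}\scal{U_i}{U_j}\big|\le Cb^2g_{ij}^2/L^2$.
\end{lemma}
\begin{proof}
Let $t=bg_{ij}\in[-1,1]$ and fix the colours of all other vertices. Let $\pi_i,\pi_j$ be the laws that $\sigma_i,\sigma_j$ would have if $g_{ij}$ were zero. The joint law of $(\sigma_i,\sigma_j)$ is $\pi_i(a)\pi_j(c)\eul^{t\one\{a=c\}}/Z$, where $|1/Z-1|\le C|t|$. Given $\sigma_j=c$, the law of $\sigma_i$ is
\[
p_i^c(a)=\pi_i(a)\eul^{t\one\{a=c\}}/Z_i^c,\qquad Z_i^c=1+(\eul^t-1)\pi_i(c).
\]
Put $V_i^c=Z_i^cU(p_i^c)$ and $D_i^c=V_i^c-U(\pi_i)$, and define $V_j^a,D_j^a$ analogously.

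Let $w,w^c$ correspond to $\pi_i,p_i^c$ via~\eqref{eq_U}. The map $\log p(a)\mapsto\log w(a)$ is $1$-Lipschitz, whence $|w^c(a)-w(a)|\le C|t|w(a)(\pi_i(c)+\one\{a=c\})$. It follows that both $|U(p_i^c)-U(\pi_i)|$ and $|D_i^c|$ are at most $C|t|(\pi_i(c)/L+w(c))$. Therefore
\begin{equation}\label{eq_D}
|U_i-U(\pi_i)|^2+\sum_c|D_i^c|^2\le Ct^2/L^2,
\end{equation}
and likewise for $j$. Inserting the definitions, we obtain
\[
Z\cdot P_{ij}\scal{\xi_i}{\xi_j}=\sum_{a,c}\eul^{-t\one\{a=c\}}\scal{V_i^ce_a}{V_j^ae_c}=\sum_{a,c}\scal{D_i^ce_a}{D_j^ae_c}+(\eul^{-t}-1)\sum_c\scal{V_i^ce_c}{V_j^ce_c}.
\]
The second equality holds because all matrices involved annihilate $\sum_ae_a$. By Cauchy--Schwarz and~\eqref{eq_D}, the first sum on the right is at most $Ct^2/L^2$ in absolute value, and the second one is within $C|t|/L^2$ of $\scal{U_i}{U_j}$. Since $|\scal{U_i}{U_j}|\le L^{-2}$, the lemma follows.
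\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_bochner}]
Let $K_{ij}=1$ if $s(i)=s(j)$ and $K_{ij}=-1/(q-1)$ otherwise. This matrix is positive semidefinite. So~\eqref{eq_lsd} gives
\begin{equation}\label{eq_psd}
0\le\ex_\nu\Big[\Gamma\sum_{i,j}K_{ij}\scal{\xi_i}{\xi_j}\Big]\le(1+L^{-2})n\,\ex_\nu\Gamma+\sum_{i\ne j}K_{ij}\,\ex_\nu P_{ij}\big(\Gamma\scal{\xi_i}{\xi_j}\big)+o(n).
\end{equation}
As a function of the redrawn colours $a,c$ of $i,j$, the cutoff equals $\Gamma(\sigma)+\phi(a)+\phi'(c)+O(n^{-2})$ with $\phi,\phi'=O(1/n)$. The vector $\xi_j$ is centred given $a$, while $\xi_i$ varies by $O(|g_{ij}|)$ with $c$. Hence $\phi$ contributes $O(|g_{ij}|/n)$, and by symmetry so does $\phi'$. We may thus move $\Gamma$ in front of $P_{ij}$ at a total cost of $O(1)$. Furthermore, $\sum_{i,j}|K_{ij}|g_{ij}^2\le3n$ w.h.p.\ by~\eqref{eq_g} and Chebyshev's inequality. As $b^2\le L$, Lemma~\ref{lem_two} turns~\eqref{eq_psd} into
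\begin{equation}\label{eq_hess}
\ex_\nu\Big[\Gamma\cdot b\sum_{i\ne j}K_{ij}g_{ij}\scal{U_i}{U_j}\Big]\le(1+C/L)n\,\ex_\nu\Gamma+o(n).
\end{equation}

We treat the noise as in~\cite{GV}. By~\eqref{eq_bern} with $u=2n$ and a union bound, w.h.p.\ $\sum_{i,j}K_{ij}\tilde g_{ij}t_it'_j\le5n$ for all $t,t'\in\{\pm1\}^n$. Grothendieck's inequality therefore gives $|\sum_{i,j}K_{ij}\tilde g_{ij}\scal{U_i}{U_j}|\le Cn/L^2$ for all $\sigma$.

For the signal, let $\bar U_s=\sum_{i:s(i)=s}U_i$ and $\bar U=\sum_s\bar U_s$. By~\eqref{eq_g}, up to an error $o_d(1)n$ the sum $\sum_{i\ne j}K_{ij}\ex[g_{ij}]\scal{U_i}{U_j}$ equals
\[
\frac{\gamma q^2}{2n}\cdot\frac{(q-2)\sum_s|\bar U_s|^2+|\bar U|^2}{q-1}\geq\frac{\gamma q}n|\bar U|^2\geq\frac\gamma n(\tr\bar U)^2=\gamma\chi^2n.
\]
Substituting the last two estimates into~\eqref{eq_hess} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop_melt}}\label{sec_melt}

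\noindent
We first collect estimates that hold for all colourings at once. Given $\sigma$, call a colour $c$ {\em regular} if $n_c\le(1+2/L)m$, and call a vertex regular if its colour is. For $F\subseteq[n]$ let
\[
\alpha_c=|F\cap\sigma^{-1}(c)|/m,\qquad z_i^F(c)=\sum_{j\in F:\sigma_j=c}\tilde g_{ij}.
\]
Thus $z_i^{[n]}$ is the noise field $z_i$ from~\eqref{eq_field}.

\begin{lemma}\label{lem_unif}
W.h.p.\ the following hold for all $\sigma$ and all $F,F'\subseteq[n]$.
\begin{enumerate}[(i)]
\item If $F'$ consists of regular vertices, then $|\sum_{i\in F'}z_i^F(\sigma_i)|\le4\sqrt{Ln|F'|}+n$.
\item If $F$ consists of regular vertices, then $\sum_{i\in F}z_i^F(\sigma_i)\le2(L|F|m\sum_c\alpha_c^2)^{1/2}+3n$.
\item The sum of $\tilde g_{ij}^2$ over all regular $i$ and all $j$ with $\sigma_j=\sigma_i$ is at most $3n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (i) has the form~\eqref{eq_bern} with $\sum a_{ij}^2\le4m|F'|$. Take $u=2Ln$ and a union bound over the $(4q)^n$ triples $(\sigma,F,F')$ and both signs. The sum in (ii) depends only on $F$ and the restriction of $\sigma$ to $F$. It has $\sum a_{ij}^2\le2m^2\sum_c\alpha_c^2$, and $m\sum_c\alpha_c^2\le2n$. With $u=L|F|+n$ the total failure probability is at most $(2/\eul)^n$. The sum in (iii) has mean at most $2n$ and consists of independent terms in $[0,8q/d]$. So it exceeds $3n$ with probability at most $\exp(-dn/(Cq))=o(q^{-n})$.
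\end{proof}

Let $Q_s$ be the set of the $\lceil q/L\rceil$ colours with the largest values of $\bar h_s(c)$, with ties broken by index. Let $u=\eps^2\sqrt L/10$. Call a regular colour $c$ {\em deviant} at $i$ if
\[
z_i(c)\le(2+\eps)\sqrt L\qquad\mbox{and}\qquad\big(z_i(c)>\sqrt L\ \mbox{ or }\ z_i^F(c)>b\alpha_c+u\big).
\]
Call a vertex $i$ {\em typical} for $(\sigma,F)$ if the following three conditions hold.
\begin{enumerate}[(T1)]
\item $|z_i(c)|\le q^{2/3}$ for all $c$.
\item If $\min_cn_c\geq(1-2/L)m$, then $\sum_{c\in Q_{s(i)}}\eul^{bz_i(c)}\geq q\eul^{b^2/2}/L^2$.
\item $\sum_{c\text{ deviant}}\eul^{bz_i(c)}\le q^{1-\eps^4/500}\eul^{b^2/2}$.
\end{enumerate}

\begin{lemma}\label{lem_typ}
W.h.p.\ for every pair $(\sigma,F)$ all but at most $n/L^3$ vertices are typical.
\end{lemma}
\begin{proof}
Fix $\sigma,F$ and $i$. The pairs $(z_i(c),z_i^F(c))$ are independent for distinct $c$. By Bernstein's inequality, (T1) fails with probability at most $2q\exp(-q^{1/3}/5)$.

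Under the assumption of (T2), the Berry--Esseen theorem gives $\pr[z_i(c)\geq b]\geq\eul^{-b^2/2}/(C\sqrt L)$ for every $c$. So the number of $c\in Q_{s(i)}$ with $z_i(c)\geq b$ has mean at least $q\eul^{-b^2/2}/(CL^{3/2})\geq q^{3/4}$. It reaches half of its mean with probability at least $1-\exp(-q^{3/4}/8)$, and then (T2) holds.

For (T3), let $c$ be regular. By~\eqref{eq_g}, the joint moment generating function of $z_i(c),z_i^F(c)$ at bounded arguments equals the Gaussian one up to a factor $1+o_d(1)$. Hence
\[
\ex\big[\eul^{bz_i(c)}\one\{z_i^F(c)>b\alpha_c+u\}\big]\le\ex\exp\Big(bz_i(c)+\frac u2\big(z_i^F(c)-b\alpha_c-u\big)\Big)\le C\eul^{b^2/2-u^2/4}.
\]
The same bound with $F=[n]$ covers the event $z_i(c)>\sqrt L$. So the sum in (T3) has mean at most $Cq^{1-\eps^4/400}\eul^{b^2/2}$. Each of its terms is at most
\[
\exp\big((2+\eps)b\sqrt L\big)\le q^{1-0.8\eps}\eul^{b^2/2}.
\]
This is where the constant enters: the function $2t-t^2/2$ equals $1$ at $t=2-\sqrt2$ and has slope at least $\sqrt2$ to the left of that point, while $b/\sqrt L\le2-\sqrt2-\eps$. By the Chernoff bound, (T3) fails with probability at most $\exp(-q^{\eps/2})$.

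In total, $i$ is atypical with probability at most $\exp(-L^5)$. This event depends on row $i$ of $\tilde g$ only, and each independent entry occurs in two rows. In this situation Finner's inequality~\cite{Finner} bounds the probability of an intersection of such events by the product of the square roots of their probabilities. So a given set of at least $n/L^3$ vertices is entirely atypical with probability at most $\exp(-L^2n/2)$. A union bound over the $(4q)^n$ choices of $\sigma$, $F$ and this set completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_melt}]
Draw $\sigma$ from $\nu$, a uniform vertex $I$ and a uniform threshold $\vartheta\in[\sqrt L,2\sqrt L]$ independently. Let $F$ be the set of regular vertices $j$ with $z_j(\sigma_j)>\vartheta$. Obtain $\sigma'$ by giving $I$ a new colour $c'$ drawn from $p_I$. By assumption, the laws of $(\sigma,I,\vartheta)$ and $(\sigma',I,\vartheta)$ are at total variation distance $o(1)$. So statements about the new colour of $I$ {\em transfer} to its current colour and back. Unless stated otherwise, all quantities refer to $\sigma$. Let $s=s(I)$. The vertex $I$ is typical for $(\sigma,F)$ with probability at least $1-L^{-3}$.

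{\em Step 1: the colour classes are nearly balanced.} Let $n_{\min}=\min_cn_c$. Suppose that $I$ is typical and $n_c\geq n_{\min}+2n_{sc}+m/(2L)$. Comparing $c$ with a smallest class in~\eqref{eq_field} and using $b\gamma\geq1$, we get $p_I(c)\le\exp(3bq^{2/3}-q/(4L))\le q^{-2}$. After a transfer we see that with probability at least $1-3L^{-3}$,
\begin{equation}\label{eq_size}
n_{\sigma_I}\le n_{\min}+2n_{s\sigma_I}+m/(2L)+O(1)\le4m.
\end{equation}
In the matrix $(n_{s'c})_{s',c}$, replace the columns with $n_c>4m$ by zeros. The resulting matrix is dominated by $4m$ times a doubly stochastic one. Since $\agree(\sigma)\le2/q$, Birkhoff's theorem gives
\begin{equation}\label{eq_birk}
\sum_{s'}\sum_{c:n_c\le4m}n_{s'c}^2\le4m\max_{\pi\in\mathbb S_q}\sum_{s'}n_{s'\pi(s')}\le12m^2.
\end{equation}
So the event that $n_{\sigma_I}\le4m$ and $n_{s\sigma_I}>m/(5L)$ has probability at most $60L/q$. By~\eqref{eq_size}, we therefore have $n_{\sigma_I}\le n_{\min}+m/L$ with probability at least $1-4L^{-3}$. In particular, with probability $1-o_q(1)$ the colour $c'$ is regular in both $\sigma$ and $\sigma'$. Moreover, by Markov's inequality, with probability $1-o_q(1)$ the classes of size at most $n_{\min}+m/L$ cover at least $(1-1/L)n$ vertices. In that case $n_{\min}\geq(1-2/L)m$.

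{\em Step 2: the mean field gives no advantage.} By~\eqref{eq_size}, \eqref{eq_birk} and Cauchy--Schwarz, $\pr[\sigma_I\in Q_s]\le C/\sqrt L$. Let $h^\circ=\min_{c\in Q_s}\bar h_s(c)$. One update changes $\bar h_s$ by $O(1/n)$. So a transfer shows that $\bar h_s(c')\le h^\circ+1$ with probability $1-o_q(1)$.

{\em Step 3: almost every vertex is frozen or liquid.} Suppose that $I$ is typical and $n_{\min}\geq(1-2/L)m$. By~\eqref{eq_field} and (T2), each colour $c$ with $\bar h_s(c)\le h^\circ+1$ satisfies
\begin{equation}\label{eq_p}
p_I(c)\le L^2\eul^{2b}\,q^{-1}\exp(bz_I(c)-b^2/2).
\end{equation}
Combining~\eqref{eq_p} with (T3) and Steps 1 and 2, we see that $c'$ is deviant with probability $o_q(1)$. If $z_I(c)\le\sqrt L$, then the bound~\eqref{eq_p} is at most $q^{-1/3}$. Thus, with probability $1-o_q(1)$, either $z_I(c')>(2+\eps)\sqrt L$, or
\[
z_I(c')\le\sqrt L,\qquad z_I^F(c')\le b\alpha_{c'}+u,\qquad p_I(c')\le q^{-1/3}.
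\]

To transfer this statement we have to evaluate it in $\sigma'$. The vectors $z_I$ and $p_I$ do not change, but $F$ does. Suppose that $c'$ is regular in both colourings. A vertex $j\ne I$ of colour $c'$ enters or leaves $F$ only if $\vartheta$ lies in an interval of length $|\tilde g_{Ij}|$. By Lemma~\ref{lem_unif}(iii) and a transfer, $\sum_{j:\sigma_j=c'}\tilde g_{Ij}^2\le\sqrt L$ with probability $1-o_q(1)$. The threshold $\vartheta$ is independent of $(\sigma,I,c')$. So on these events the expected absolute change of $z_I^F(c')$ is at most $1$, and that of $\alpha_{c'}$ is $O(n^{-1/2})$. We conclude that with probability $1-o_q(1)$ the vertex $i=I$ is regular in $\sigma$ and is either
\begin{itemize}
\item {\em frozen}: $z_i(\sigma_i)>(2+\eps)\sqrt L$, or
\item {\em liquid}: $z_i(\sigma_i)\le\sqrt L$, $\ z_i^F(\sigma_i)\le b\alpha_{\sigma_i}+u+L^{1/4}$ and $p_i(\sigma_i)\le q^{-1/3}$.
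\end{itemize}
We reserve both terms for regular vertices, and call all other vertices {\em exceptional}.

{\em Step 4: few vertices are frozen.} With probability $1-o_q(1)$ the pair $(\sigma,\vartheta)$ has only $o_q(1)n$ exceptional vertices. Fix such a pair with $F\ne\emptyset$. The set $F$ contains all frozen vertices and no liquid ones. By Lemma~\ref{lem_unif}(i) and the symmetry of $\tilde g$,
\[
(2+\eps)\sqrt L\,|F|-o_q(1)\sqrt L\,n\le\sum_{i\in F}z_i(\sigma_i)=\sum_{i\text{ regular}}z_i^F(\sigma_i).
\]
Let $\bar\alpha=m\sum_c\alpha_c^2/|F|\le1+2/L$. We split the right side into three parts. By Lemma~\ref{lem_unif}(ii), the vertices of $F$ contribute at most $2\sqrt{\bar\alpha L}\,|F|+3n$. By Lemma~\ref{lem_unif}(i), the exceptional vertices outside $F$ contribute $o_q(1)\sqrt L\,n$. The liquid vertices contribute at most
\[
b\sum_c\alpha_c(n_c-m\alpha_c)+(u+L^{1/4})n\le\sqrt L\,|F|(1+2/L-\bar\alpha)+(u+L^{1/4})n.
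\]
Since $2\sqrt{\bar\alpha}+1-\bar\alpha\le2$, it follows that $\eps|F|\le(\eps^2/10+o_q(1))n$.

Hence $I$ is liquid with probability at least $1-\eps/10-o_q(1)$. A final transfer gives
\[
\ex\|w_I\|_1=\ex\frac1{1+L^2p_I(c')}\geq\frac{1-\eps/10-o_q(1)}{1+L^2q^{-1/3}}\geq1-\frac\eps9.\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{sec_main}

\begin{proof}[Proof of Theorem~\ref{thm_trap}]
We pass from the Gaussian model to $\G^*$ by Lindeberg's method, in the spirit of~\cite{DMS}. Set aside $O(\sqrt n\log n)$ vertices, chosen as a function of $\SIGMA^*$, so that the remaining communities have the same size and this size is divisible by $q$. Choose $r\le\eta/2$ and $\zeta$ as in Corollary~\ref{cor_gauss}. Define $B_\tau,B'_\tau$ on the remaining vertices, and allow arbitrary colours on those set aside. W.h.p.\ the latter contribute $o(n)$ to $H(\sigma)$ for every $\sigma$, and they contribute $o(n)$ to the entropy. So we may ignore them. Let $\Psi^*_b$ be defined as $\Psi_b$, with $H$ in place of $X+S$.

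Let $b_2=\max\{b_1,4L/\zeta\}$ and consider $b\le b_2$. Replacing the mean of $H$ by $S$ changes $\Psi_b^*$ by $o_d(1)n$. Next, replace the maximum over $\tau$ by $A^{-1}\log\sum_\tau\exp(A\,\cdot\,)$ with $A=16L/\zeta$. This changes $\Psi_b$ and $\Psi_b^*$ by at most $\zeta n/8$ each. The first three derivatives of the resulting function with respect to any single coupling are bounded in terms of $A$ and $b_2$ only. Now exchange the $\tilde g_{ij}$ for the $W_{ij}$ one at a time. Their means agree. By~\eqref{eq_g}, the differences of their variances and their third absolute moments are $o_d(1)/m$. So Taylor's formula shows that the expectation changes by $o_d(1)n$ in total. Furthermore, $\Psi_b$ and $\Psi^*_b$ have variance $O(n)$ by the Efron--Stein inequality. Hence there is $d_0$, independent of $b$, such that for $d\geq d_0$ and each $b\le b_2$ that satisfies~\eqref{eq_range} we have $\Psi_b^*\geq\frac23\zeta(1+b)n$ w.h.p.

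W.h.p.\ the function $b\mapsto\Psi_b^*$ is $O(n)$-Lipschitz. A union bound over a finite net thus gives $\Psi_b^*\geq\zeta(1+b)n/2$ for all these $b$ simultaneously. For any set of colourings, $b^{-1}\log\sum_\sigma\eul^{bH(\sigma)}$ is non-increasing in $b$ and lies within $nL/b$ of $\max_\sigma H(\sigma)$. So for all $b>b_2$,
\[
\Psi_b^*/b\geq\Psi^*_{b_2}/b_2-nL/b_2\geq\zeta n/4.
\]

In summary, w.h.p.\ for every $b$ that satisfies~\eqref{eq_range} there is $\tau\in\cT\cup\{\circ\}$ with $\mu_b(B'_\tau)\le\exp(-\zeta(1+b)n/8)\mu_b(B_\tau)$. All $\sigma\in B_\tau$ have $\agree(\sigma)\le r+o(1)\le\eta$. Recolouring one vertex changes $\bar x,\bar y,\delta$ and $\Delta$ by at most $C_q/n$. Therefore $\partial B_\tau\subseteq B_\tau'$ once $\zeta$ has been decreased sufficiently, and $B_\tau$ is a trap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rec}]
Let $\nu$ be the law at the random time. It suffices to show that $\ex_\nu\Gamma=o(1)$ uniformly over the initial colourings, the horizons $T\geq n^4$ and the graphs to which Fact~\ref{fact_lsd} and Propositions~\ref{prop_bochner} and~\ref{prop_melt} apply. Suppose instead that $\ex_\nu\Gamma=\Omega(1)$ along some sequence of these. The distribution $\nu'=\Gamma\nu/\ex_\nu\Gamma$ is supported on $\{\agree\le2/q\}$. One update changes $\Gamma$ by $O(1/n)$, so $\sum_i\|\nu'-\nu'P_i\|_\TV=o(n)$. Proposition~\ref{prop_melt} and Jensen's inequality give $\ex_{\nu'}\chi\geq(1-\eps/9)^2-L^{-2}$. Since $b\gamma\geq1+\eps$, for large $q$ we obtain
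\[
b\gamma\,\ex_{\nu'}\chi^2\geq(1+\eps)\big((1-\eps/9)^2-L^{-2}\big)^2\geq1+\eps/4.
\]
But Proposition~\ref{prop_bochner} bounds the left side by $1+C/L+o(1)$. For large $q$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
We have $\sqrt{q/\snr^*(q)}=(2-\sqrt2)\sqrt L$, and $\snr^*(q)\le q$ for large $q$. Apply the two theorems with a parameter $\eps'>0$ that is small in terms of $\eps$. In case (i) the two ranges in~\eqref{eq_range} cover $[0,\infty)$. In case (ii) the window~\eqref{eq_window} is non-empty.
\end{proof}

\end{document}
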